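# Reachability in Higher-Dimensional Timed Automata without Regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Fahrenberg's theorem that reachability for higher-dimensional timed automata is PSPACE-complete. For the upper bound we compute preconditions backwards and observe that their constants never exceed those of the automaton. This replaces the region construction and also yields a backward zone algorithm which needs no normalization. For the lower bound we simulate a Turing machine directly by a one-dimensional automaton.

## 1. Introduction

Higher-dimensional automata (Pratt, 1991; van Glabbeek, 2006) describe concurrent systems by cubes, with one dimension for each running event. Timed automata (Alur and Dill, 1994) describe real-time systems by clocks. Fahrenberg (2018) combined the two into higher-dimensional timed automata (HDTA) and proved that their reachability problem is PSPACE-complete.

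His proof takes both bounds from Alur and Dill. The lower bound translates timed automata into HDTA and invokes their hardness theorem. The upper bound uses *region equivalence*, which compares the integer parts of clocks and the order of their fractional parts. It needs three facts: this equivalence is a bisimulation, it has finite index, and its quotient can be searched in polynomial space. Later work on HDTA also uses regions (Amrane et al., 2024). One could instead regard each cube as a location of a timed automaton and quote Alur and Dill once, but the underlying proof would be the same.

We show that this machinery can be dropped. Along a path read backwards, the condition for reaching acceptance is a conjunction of inequalities such as $x-y\le k$. Undoing a reset is a substitution and creates no new constant. Undoing a delay creates only constants $b-a$ with $0\le a,b\le M$, where $M$ bounds the constants of the automaton. Hence all constants stay in $[-M,M]$, and the condition always fits in polynomial space. We need no fractional parts, no bisimulation and no quotient.

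The ingredients have a history. Backward symbolic analysis of timed systems goes back to Henzinger et al. (1994), and matrices of difference bounds to Berthomieu and Menasche (1983) and Dill (1989). Backward analysis is known to terminate (Bouyer, 2004; Bouyer et al., 2022), the usual reason being that the computed sets are unions of regions. The closest relatives of our argument concern the time-reversed situation, forward analysis with timers which count down. There, bounds on constants give finiteness for time Petri nets (Berthomieu and Diaz, 1991) and for event-predicting automata (Akshay et al., 2022, 2023). Gastin et al. (2019) propagate single constraints backwards through resets as we do. What we add is to use a bound on constants as the entire proof of membership in PSPACE.

For the lower bound we keep Alur and Dill's idea of storing a tape in clocks, and combine it with the tableau locality familiar from Cook (1971). Each letter of the computation depends on recent letters only, so a clock can record that a letter was written recently. Nothing has to be erased, and no gadget is needed to preserve the tape while time passes.

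After recalling the definitions in Sects. 2 and 3, we prove (1) PSPACE-hardness in Sect. 4, (2) membership in PSPACE in Sect. 5, and (3) termination of the backward zone algorithm in Sect. 6. No result on timed automata or HDTA is assumed. The one theorem we import is that of Savitch (1970): a language accepted nondeterministically in polynomial space is in PSPACE.

## 2. Preliminaries

### 2.1 Higher-Dimensional Automata

A finite *precubical set* is a finite set $L=\bigsqcup_n L_n$ of *cubes* with *face maps* $\delta_k^0,\delta_k^1:L_n\to L_{n-1}$, for $1\le k\le n$, such that $\delta_k^\nu\delta_m^\mu=\delta_{m-1}^\mu\delta_k^\nu$ for $k<m$. We write
$$l\to l'\quad\text{if}\quad l=\delta_k^0\,l'\ \text{ or }\ l'=\delta_k^1\,l\ \text{ for some }k.$$
In the first case an event starts, and in the second one ends.

A *higher-dimensional automaton* (HDA) $(L,l^0,L^f,\lambda)$ adds an initial cube $l^0\in L_0$, accepting cubes $L^f\subseteq L_0$, and a labeling $\lambda$. The label of a cube in $L_n$ is a multiset of $n$ actions, and its faces $\delta_k^0$ and $\delta_k^1$ carry a common label, obtained by removing one action. Labels play no role in reachability.

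A finite directed multigraph with initial and accepting vertices is a one-dimensional HDA: take the vertices as $L_0$, the edges as $L_1$, source and target as $\delta_1^0$ and $\delta_1^1$, and label all edges by one action.

### 2.2 Clocks

Let $C$ be a finite set of clocks. A *clock constraint* is a conjunction of comparisons $x\bowtie k$ with $x\in C$, $k\in\mathbb Z$ and ${\bowtie}\in\{<,\le,\ge,>\}$. A *valuation* is a map $v:C\to\mathbb R_{\ge0}$, and $v^0$ is the zero valuation. The valuation $v+d$ adds $d\ge0$ to each clock, and $v[R\gets0]$ sets the clocks in $R\subseteq C$ to zero.

## 3. Higher-Dimensional Timed Automata

**Definition 1** (Fahrenberg, 2018). An *HDTA* $A$ is an HDA in which each cube $l$ has a clock constraint $\mathsf{inv}(l)$, its *invariant*, and an *exit set* $\mathsf{exit}(l)\subseteq C$.

The *states* of $A$ are the pairs $(l,v)$ with $v\models\mathsf{inv}(l)$. There are two kinds of moves between states:

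- a *delay* $(l,v)\leadsto(l,v+d)$, if $v+d'\models\mathsf{inv}(l)$ for all $0\le d'\le d$;
- a *step* $(l,v)\leadsto(l',v[\mathsf{exit}(l)\gets0])$, if $l\to l'$.

A *run* is a finite sequence of moves from $(l^0,v^0)$. We call $A$ *reachable* if some run ends in a cube of $L^f$. In the reachability problem, $A$ is given by listing its clocks, cubes, faces, invariants and exit sets, with constants in binary. Neither the dimension nor the number of clocks is bounded.

## 4. Hardness in Dimension One

**Proposition 2.** *Reachability for HDTA is PSPACE-hard, already in dimension one and with non-strict constraints whose constants are written in unary.*

**Proof.** Fix a deterministic one-tape Turing machine which decides a given language in polynomial space, and let it repeat its final configuration forever. For a given input, write each configuration as a word of the same polynomial length $n-1\ge2$. This word consists of a separator followed by the tape cells, with the control state attached to the scanned cell. Concatenating the successive configurations gives an infinite word $w_1w_2\cdots$ over a fixed alphabet $\Gamma$.

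Each letter is determined by the letter one configuration earlier and its two neighbors. So there is a fixed map $f:\Gamma^3\to\Gamma$ with
$$w_t=f(w_{t-n},\,w_{t-n+1},\,w_{t-n+2})\qquad(t>n).$$
The letters $w_1,\dots,w_n$ can be read off the input. The input is accepted iff $w_t\in F$ for some $t>n$, where $F$ is the set of letters carrying the accepting control state.

*Construction.* Take a clock $z$ and clocks $x_{i,a}$ for $a\in\Gamma$, with the index $i$ read modulo $n$. The vertices are $q_0,\dots,q_{2n-1}$ and $q^f$, and we put $q_{2n}=q_n$. The initial vertex is $q_0$ and the accepting one is $q^f$. Every vertex has exit set $\{z\}$. Its invariant is $z\ge1$, except that $q_0$ has the trivial invariant $z\ge0$. The edges are as follows.

- For $1\le j\le n$, there is an edge from $q_{j-1}$ to $q_j$ with trivial invariant and exit set $\{x_{j,w_j}\}$.
- For $n<j\le2n$ and $(a,b,c)\in\Gamma^3$, there is an edge from $q_{j-1}$ with invariant
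$$x_{j,a}\le n\ \wedge\ x_{j+1,b}\le n\ \wedge\ x_{j+2,c}\le n$$
and exit set $\{x_{j,f(a,b,c)}\}$. It leads to $q^f$ if $f(a,b,c)\in F$, and to $q_j$ otherwise.

This HDTA is computable in polynomial time. Number the edges traversed by a run $1,2,\dots$. Edge $t$ has $j\equiv t\pmod n$, and it is of the first kind iff $t\le n$. Because of $z$, each traversal takes at least one time unit.

*Soundness.* We show by induction that edge $t$ resets $x_{t,w_t}$. For $t\le n$ this holds by construction. Let $t>n$, let $s\in\{t-n,t-n+1,t-n+2\}$, and let $a\ne w_s$. Among the edges $t-n,\dots,t-1$, only edge $s$ could reset $x_{s,a}$, and by induction it does not. So this clock runs throughout the $n+1$ edges $t-n,\dots,t$, and it exceeds $n$ just before edge $t$ is left.

The invariant of edge $t$ therefore forces its triple to be $(w_{t-n},w_{t-n+1},w_{t-n+2})$. Hence edge $t$ resets $x_{t,w_t}$, and it leads to $q^f$ only if $w_t\in F$.

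*Completeness.* Suppose the input is accepted. Spend one time unit on each edge and none in the vertices, and for $t>n$ choose the triple $(w_{t-n},w_{t-n+1},w_{t-n+2})$. Edge $s$ then resets $x_{s,w_s}$ at time $s$. The three clocks tested by edge $t$ were reset at time $t-n$ or later, so they are at most $n$ up to time $t$. All invariants hold, and the run enters $q^f$ at the first $t>n$ with $w_t\in F$. ∎

## 5. Membership in PSPACE

Fix an HDTA $A$, and let $M$ be the largest absolute value of a constant in its invariants. Let $\mathbf 0$ be an extra symbol which has value $0$ under every valuation. An *atom* is an inequality
$$x-y\prec k\qquad(x,y\in C\cup\{\mathbf 0\},\quad {\prec}\in\{<,\le\},\quad k\in\mathbb Z).$$
A *bounded constraint* is a conjunction of atoms with $|k|\le M$. Every invariant is one, since $x\prec k$ means $x-\mathbf 0\prec k$ and $k\prec x$ means $\mathbf 0-x\prec-k$.

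Of two atoms with the same pair $(x,y)$, one implies the other, and we always keep only the stronger. A bounded constraint thus has at most $(|C|+1)^2$ atoms, and its size is polynomial in that of $A$.

**Lemma 3.** *From a bounded constraint $\phi$ and a set $R\subseteq C$, one can compute in polynomial time bounded constraints $\phi[R]$ and $\phi^\downarrow$ such that, for every valuation $v$,*

1. *$v\models\phi[R]$ iff $v[R\gets0]\models\phi$;*
2. *$v\models\phi^\downarrow$ iff $v+d\models\phi$ for some $d\ge0$.*

**Proof.** For (1), replace each clock in $R$ by $\mathbf 0$.

For (2), an atom in which both or neither of $x,y$ is $\mathbf 0$ has the same truth value at $v$ and at $v+d$. Copy these atoms into $\phi^\downarrow$.

The other atoms are upper bounds $x\prec b$ and lower bounds $a\prec y$ on single clocks. Clocks are non-negative, so an upper bound with $b<0$ is equivalent to $x<0$, and a lower bound with $a<0$ is equivalent to $0\le y$. We may therefore assume $0\le a,b\le M$. At $v+d$, these atoms say
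$$d\prec b-v(x)\qquad\text{and}\qquad a-v(y)\prec d.$$
The requirement $0\le d$ is one more lower bound of this form, with $a=0$ and $y=\mathbf 0$.

Finitely many bounds on a real number $d$ have a common solution iff each lower bound is compatible with each upper bound. (This is a step of Fourier–Motzkin elimination.) For the two bounds displayed, compatibility means
$$v(x)-v(y)\prec b-a,$$
where the inequality is strict iff at least one of the two bounds is. Add the atom $x-y\prec b-a$ to $\phi^\downarrow$ for each such pair. Since $a,b\in[0,M]$, we have $|b-a|\le M$. ∎

For example, $(2\le x\wedge y\le3)^\downarrow$ is $y-x\le1\wedge y\le3$.

For a cube $l$ and a bounded constraint $\phi$, define the bounded constraint
$$\mathsf{pre}_l(\phi)=\mathsf{inv}(l)\wedge\bigl(\mathsf{inv}(l)\wedge\phi[\mathsf{exit}(l)]\bigr)^\downarrow .$$
Invariants are convex, so they hold throughout a delay iff they hold at both ends. By Lemma 3,

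$$v\models\mathsf{pre}_l(\phi)\iff\text{there is a delay }(l,v)\leadsto(l,v')\text{ with }v'[\mathsf{exit}(l)\gets0]\models\phi.\tag{$*$}$$

The *backward graph* $B(A)$ has as nodes the pairs $(l,\phi)$ of a cube and a bounded constraint. It has an arc from $(l',\phi)$ to $(l,\mathsf{pre}_l(\phi))$ whenever $l\to l'$. Its *start nodes* are the pairs $(l,\mathsf{inv}(l))$ with $l\in L^f$, and its *goal nodes* are the pairs $(l^0,\phi)$ with $v^0\models\phi$.

**Lemma 4.** *$A$ is reachable iff $B(A)$ has a path from a start node to a goal node.*

**Proof.** The paths from start nodes are exactly the sequences $(l_r,\phi_r),\dots,(l_1,\phi_1)$ with
$$l_1\to\dots\to l_r\in L^f,\qquad\phi_r=\mathsf{inv}(l_r),\qquad\phi_i=\mathsf{pre}_{l_i}(\phi_{i+1}).$$
We claim that $v\models\phi_i$ iff $(l_i,v)$ is a state from which $A$ can move through the cubes $l_i,\dots,l_r$ in turn. For $i=r$ this is the definition of a state. For $i<r$, the time spent in $l_i$ can be taken as a single delay, possibly of length zero, so the claim follows from $(*)$ and the claim for $i+1$. Now take $i=1$, $l_1=l^0$ and $v=v^0$. ∎

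**Theorem 5** (Fahrenberg, 2018). *Reachability for HDTA is PSPACE-complete.*

**Proof.** Nodes of $B(A)$ have polynomial size. Start and goal nodes can be recognized in polynomial time, and by Lemma 3 the successors of a node can be computed in polynomial time. Guess a path from a start node to a goal node, storing only the current node. By Lemma 4 and Savitch's theorem, reachability is in PSPACE. Hardness is Proposition 2. ∎

## 6. Zone-Based Reachability

A *zone* is a set of valuations defined by a conjunction of atoms. Thus $B(A)$ is a zone graph, and the proof above already contains a zone-based algorithm.

**Corollary 6.** *Breadth-first search of $B(A)$ from its start nodes decides reachability, and visits at most $|L|\,(4M+3)^{(|C|+1)^2}$ nodes.*

**Proof.** For each pair $(x,y)$, a bounded constraint contains one of $2(2M+1)$ possible atoms, or none. This bounds the number of nodes, and Lemma 4 gives correctness. ∎

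The direction matters. Fahrenberg (2018) explores zones forwards and applies a normalization to make the graph finite. Some such device is needed there: a loop which resets $y$ whenever $y=1$, and never resets $x$, produces the zones $x-y=1,2,3,\dots$. Backwards, every zone is exact and the constants cannot grow.

## 7. Conclusion

The PSPACE upper bound for HDTA comes down to the fact that two numbers in $[0,M]$ differ by at most $M$. The argument uses the cubes only through the relation $l\to l'$, which explains why higher dimensions cost nothing. It uses the invariants only as bounded constraints, so Theorem 5 and Corollary 6 hold with the same proofs when invariants may also contain diagonal atoms $x-y\prec k$.
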